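# A Cube-Root Law for Online Booking of Charge/Discharge Pulses in Community Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the manager of a community energy storage (CES) system who accepts or denies requests on arrival and may let one user's charging cancel another's discharging. Tucker and Alizadeh stated a competitive ratio logarithmic in the valuation range $\theta$. We determine what is achievable for small *pulses*, which charge in one slot, discharge in a later slot, and may be booked in advance. We assume equal charging and discharging ratings, and we compare against a clairvoyant manager who must also be feasible after every request. Let $\kappa\ge2$ be the number of slots needed to fill the battery. On horizons $T\ge\theta\ge\kappa^2$, the optimal randomized competitive ratio is $\Theta(\kappa^{1/3}\ln\theta)$. A lower bound of $\Omega(\kappa^{1/3})$ already holds with $T,\theta=O(\kappa)$ and requests of identical size and value. Hence, with advance booking, no algorithm that respects the ratings has a logarithmic guarantee. The matching upper bound is an existence result and does not give an efficient algorithm.

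## I. Introduction

A shared battery can serve more users than its power rating suggests. When one member of a community charges while another discharges, only the difference passes through the inverter. Tucker and Alizadeh [1] built an online scheduler around this *cancellation*. It posts exponential prices for capacity and power, and it refunds users who relieve a congested slot. They state that it respects the ratings and has a competitive ratio logarithmic in the range of valuations, as in problems where resources are only consumed.

Cancellation also raises the value of foresight. A discharge that a later request will cancel uses no power in the end, while an identical discharge that is never cancelled blocks its slot. The manager must decide before learning which is which. This paper measures the resulting loss for the type of schedule used in the numerical studies of [1].

### A. Main Contributions

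Our results concern pulses with advance booking and equal charging and discharging ratings. The benchmark must be feasible after every request.

- *Lower Bound:* When $\kappa\ge2$ and $T\ge\theta\ge\kappa^2$, every online algorithm has ratio $\Omega(\kappa^{1/3}\ln\theta)$. This holds for randomized algorithms and arbitrarily small requests.
- *Identical Valuations:* The factor $\kappa^{1/3}$ remains when all requests have the same size and value and $T=\theta=9\kappa$. The feasibility and welfare claims of [1] therefore cannot both hold in this setting.
- *Matching Upper Bound:* For sufficiently small requests with finite menus of pulses, a randomized algorithm with ratio $O(K^{1/3}\ln(K\theta))$ exists, where $K=\min\{\kappa,T\}$. It never violates a rating.

Section II gives the model, and Section III gives the hard instance and the theorems. Section IV presents two examples. Full proofs are in the Appendix.

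### B. Related Works

Exponential prices give logarithmic ratios for nonnegative demands [2], [3], and the logarithm is already necessary in one-way trading [4]. Two recent works obtain logarithmic ratios with signed demands. Bienkowski et al. [5] maximize the number of accepted items in a single two-sided knapsack. Azar et al. [6] treat many inventories, with free disposal and a benchmark that pays slightly higher supply prices. Each of their arrivals only buys or only sells, whereas a pulse moves two loads in opposite directions. Cube roots also occur in online carpooling [7], [8], where every edge must be oriented and the objective is imbalance.

Apart from [1], the closest work is that of Bunn and Ostrovsky [9]. They show that distributed routing through $n$ bounded buffers with adversarially activated links has ratio $\Theta(n)$. We borrow their idea of a clairvoyant who passes a full load along a route that the online algorithm cannot anticipate. Their adversary can send a load between two nodes in either direction. Stored energy moves only forward in time, and the capacity limits how much crosses each instant. These restrictions call for a different construction and determine our exponent.

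Our proofs use standard ideas from stochastic programming duality [10], quasimartingales [11], and Ekeland's variational principle [12]. Lemma 7 is a maximum-principle gradient estimate in the spirit of [13].

## II. System Model

### A. Charging and Discharging Schedules

There are $T\ge2$ slots. Request $n$ presents a finite menu $\mathcal S_n$, and the manager immediately selects at most one schedule from it. A *pulse* is a schedule $s=(a,b,w,v)$ with $a<b$ and size $w>0$. It charges $w$ in slot $a$, discharges $w$ in slot $b$, reserves capacity $w$ in slots $a,\dots,b$, and is worth $wv$. Requests may be submitted before their charging slots, as in [1, Sec. IV-A]. Their order of arrival is thus unrelated to the order of the slots.

The valuation bounds of [1] become $U_e=\max v$ and $L_e=\min v/(3(b-a+1))$. We scale money so that $3L_e=1$ and set $\theta=U_e/(3L_e)$. The manager therefore knows that every schedule satisfies
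$$2\le b-a+1\le v\le\theta. \tag{1}$$

### B. CES Constraints

We scale energy so that both power ratings equal one unit per slot, and write $\kappa\ge1$ for the energy capacity. Let $y_c^n(t)$ and $y_e^n(t)$ be the net charging power and the reserved capacity in slot $t$ after request $n$. An allocation is *sequentially feasible* if
$$|y_c^n(t)|\le1,\qquad y_e^n(t)\le\kappa\qquad\text{for all }n,t. \tag{2}$$
An online algorithm must satisfy (2), because any request may be the last. A *fractional* algorithm may accept fractions $x_{ns}\ge0$ with $\sum_s x_{ns}\le1$.

The accepted size crossing from slot $t$ to slot $t+1$ equals $\sum_{\tau\le t}y_c^n(\tau)$ and is at most $y_e^n(t)$. With $K=\min\{\kappa,T\}$, every sequentially feasible allocation thus satisfies
$$\sum_{n,s:\ a\le t<b}x_{ns}w\le K,\qquad y_e^n(t)\le2K. \tag{3}$$
The second bound holds because a pulse covering $t$ crosses one of the two boundaries of that slot.

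### C. Offline and Online Problem

The offline problem of [1] imposes the ratings only on the final allocation. This creates a gap that has nothing to do with uncertainty. Suppose that each of the slots $1,\dots,k$ offers a unit of energy to slot $k+1$, which then offers a unit to each of the next $k$ slots. All $2k$ units fit together if $\kappa\ge2k$. Under (2), even a manager who knows the sequence can accept only three.

We therefore define $\mathrm{OPT}$ as the largest welfare of a sequentially feasible integral allocation. An algorithm is $\alpha$-competitive if $\alpha\,\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}$ on every fixed request sequence. Since $\mathrm{OPT}$ is at most the offline optimum of [1], our lower bound applies to both benchmarks. Our upper bound concerns only $\mathrm{OPT}$.

### D. Insight on Scheduling Decisions

The following informal count explains the exponent. Give each slot a price that performs a fair random walk over about $r$ levels, and offer only pulses worth their price drop of one level. An online manager earns at most the sum of the prices, about $r$ per slot. Each walk lasts about $r^2$ steps, and a clairvoyant manager can use the slot about once per step. The ratio is about $r$.

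To reuse a slot, the clairvoyant must pass its energy on to a later slot at the right price. About one slot in $r$ qualifies. Using every slot $r^2$ times thus takes $r^3$ overlapping chains of pulses, so $r\approx\kappa^{1/3}$.

## III. The Optimal Competitive Ratio

### A. Lower Bound via Martingale Prices

Fix an integer $r\ge1$ and a value $v$. A *stage* is a set of $6r$ slots labelled by the pairs $(\sigma,i)$ with $\sigma\in\{-1,+1\}$ and $-r\le i\le2r-1$. The slots with a common $\sigma$ form a *ladder*. The stage has an integer offset $o\in[-r,r]$, and it is *fresh* when $o=0$.

Slot $(\sigma,i)$ has *level* $i+\sigma o$ and *price* $v(5r+i+\sigma o)$. These prices serve only the analysis. The definitions give three facts:

- Each ladder always contains the levels $0,\dots,r-1$.
- All prices lie in $(0,8rv)$, and the prices of a fresh stage are at least $4rv$.
- The prices of a stage sum to $v\Sigma$, where $\Sigma=33r^2-3r$, whatever the offset.

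A *cell* consists of $3r^2$ initially fresh stages, each lying entirely before the next in time. The first $r^2$ are *sources*, the next $r^2$ are *relays*, and the last $r^2$ are *sinks*. Fix a size $w$ with $1/w$ an integer. An *offer* from $a$ to $b$ is a run of $1/w$ requests, each with the single schedule $(a,b,w,v)$.

**Procedure 1 (RunCell).** For each round $k=1,\dots,r^2$:

1. Let $t_1,\dots,t_r$ be the slots at levels $1,\dots,r$ in ladder $+1$ of source $k$.
2. For each relay with $|o|<r$, in time order:
   - For every $\ell=1,\dots,r$ and each of the relay's ladders, make an offer from $t_\ell$ to that ladder's slot at level $\ell-1$.
   - Draw an independent fair sign $\xi$ and add it to $o$. Ladder $\xi$ rises one level and the other ladder falls one level.
   - Replace each $t_\ell$ by its target in ladder $\xi$, which is now at level $\ell$.
3. For every $\ell$, make an offer from $t_\ell$ to level $\ell-1$ in ladder $+1$ of sink $k$.

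**Theorem 1.** *Let $r$, $J$ and $1/w$ be positive integers, and suppose that*
$$\kappa\ge2r^3,\qquad T\ge18r^3\,2^{J-1},\qquad\theta\ge18r^3\,4^{J-1}.$$
*In the model of Section II, every online algorithm, even a randomized and fractional one, has competitive ratio at least $rJ/400$. The hard sequences consist of single-schedule requests of size $w$. For $J=1$, all their requests have the same value.*

*Proof outline.* Martingale prices cap the online welfare at their initial sum (Lemma 1). In one cell, the clairvoyant earns $\Omega(r)$ times that sum (Lemma 2). The used prices can be recycled into fresh cells of higher value (Lemma 3), which gives the factor $J$. The Appendix has the details.

### B. Matching Upper Bound

**Theorem 2.** *In the model of Section II, there is a deterministic fractional online algorithm with competitive ratio $O(K^{1/3}\ln(K\theta))$. If all sizes are at most $1/(64KT)$, there is a randomized integral algorithm with a ratio of the same order that always satisfies (2). The implied constants are absolute.*

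*Proof outline.* It suffices to treat a known distribution (Lemma 4). Duality expresses the optimal online welfare through a price process (Lemmas 5 and 6). In each dyadic band of prices, we approximate that process by one of small total variation (Lemmas 7 and 8). The approximation is especially accurate on differences between nearby slots, and (3) limits the volume of pulses between distant slots (Lemma 9). The Appendix sums over the bands and rounds the allocation.

**Corollary 1.** *Let $\kappa\ge2$, $T\ge\theta\ge\kappa^2$ and $0<\varepsilon\le1/(64\kappa T)$. For pulses of size at most $\varepsilon$, the optimal randomized competitive ratio is $\Theta(\kappa^{1/3}\ln\theta)$.*

*Proof.* Theorem 2 gives the upper bound. If $\theta<81$, the claimed lower bound is a constant and is trivial. Otherwise apply Theorem 1 with $w\le\varepsilon$, $r=\lfloor(\kappa/2)^{1/3}\rfloor$ and $J=1+\lfloor\log_4(\sqrt\theta/9)\rfloor$. Its hypotheses hold because $18r^34^{J-1}\le\kappa\sqrt\theta\le\theta\le T$. ∎

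## IV. Examples

### A. Intuitive Example

Take $r=2$ and a fresh relay. The manager is offered discharges at indices $0$ and $1$ of both ladders. Suppose that $\xi=+1$. The next offers charge at indices $0$ and $1$ of ladder $+1$, so discharges booked there can be cancelled. Discharges booked in ladder $-1$ remain.

In the next round, the offers go to indices $-1,0$ of ladder $+1$ and indices $1,2$ of ladder $-1$. A manager who hedged finds one of these slots partly used. The clairvoyant booked only ladder $+1$ and finds them all free.

### B. Flat-Tariff Case Study

Take $J=1$, $\kappa=2r^3$ and $T=\theta=v=18r^3$. Every unit of energy has the same value, as with the solar valuations of [1, Eq. (1)] under a flat tariff. The ratio stated in [1, Theorem 1] is $O(\ln r)$, while every feasible algorithm has ratio at least $r/400$.

The proof in [1] assumes that the initial dual objective is at most half the optimum. This holds here for large $r$. That objective is $O(r^3v)$, and $\mathrm{OPT}\ge r^4v$ on every realization, because each relay takes part in at least $r$ rounds. The step that fails is the use of weak duality in [1, Lemma 3]. A cancellation can lower the price of an earlier schedule, so the final prices and the earlier utilities need not be dual feasible.

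## V. Conclusion

For small pulses booked in advance, cancellation multiplies the logarithmic ratio by $\Theta(\kappa^{1/3})$ in the regime of Corollary 1. We have not optimized the constants, so the result describes scaling and is not a numerical estimate for present installations.

The lower bound relies on advance booking. If each pulse must charge in its submission slot, all discharges in a slot are booked before any charges there. Condition (2) then allows at most one unit of discharging and two of charging per slot, which rules out the repeated reuse in our construction. Finding an efficient algorithm that attains Theorem 2 remains open.

## References

[1] N. Tucker and M. Alizadeh, "An online scheduling algorithm for a community energy storage system," arXiv:2110.02396.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," *FOCS*, 1993.

[3] X. Zhang, Z. Huang, C. Wu, Z. Li, and F. C. M. Lau, "Online auctions in IaaS clouds: Welfare and profit maximization with server costs," *SIGMETRICS*, 2015.

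[4] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[5] M. Bienkowski, J. Dallot, D. Danelski, M. Pacut, and S. Schmid, "Competitive transaction admission in PCNs: Online knapsack with positive and negative items," arXiv:2604.08205.

[6] Y. Azar, N. Buchbinder, R. Levin, and O. Vardi, "Competitive bundle trading," arXiv:2507.23047.

[7] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts, "Fairness in scheduling," *J. Algorithms*, vol. 29, 1998.

[8] N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram, "The cube-root phenomenon in online carpooling," arXiv:2609.21348.

[9] P. Bunn and R. Ostrovsky, "Throughput in asynchronous networks," arXiv:0910.4572.

[10] R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $L^1$-martingales in stochastic optimization problems," *Math. Programming Study*, vol. 6, 1976.

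[11] K. M. Rao, "Quasi-martingales," *Math. Scand.*, vol. 24, 1969.

[12] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

[13] F. Münch and R. K. Wojciechowski, "Ollivier Ricci curvature for general graph Laplacians: Heat equation, Laplacian comparison, non-explosion and diameter bounds," arXiv:1712.00875.

[14] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

## Appendix

Throughout, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The vector $\mathbf e_t$ is the unit vector of slot $t$, and inner products are taken over slots.

### A. Lower Bound

Theorem 1 rests on three lemmas.

**Lemma 1.** *Consider a random experiment with boundedly many steps, each of which presents a request or makes a random draw. Let $p^k\in\mathbb R_{\ge0}^T$ be a martingale with respect to its history, with $p^0$ deterministic. Suppose every schedule presented at step $k$ has $v\le p^k(a)-p^k(b)$. Then every online algorithm has $\mathbb E[\mathrm{ALG}]\le\sum_tp^0(t)$.*

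*Proof of Lemma 1.* Fix the algorithm's internal randomness, and pad the experiment to $M$ steps. Let $y^k$ be the algorithm's net power after step $k$. Its gain in that step is at most $\langle p^k,y^k-y^{k-1}\rangle$. Since $y^k-y^{k-1}$ is determined by the history through step $k$, replacing $p^k$ by $p^M$ preserves the expectation. Summing and using (2),
$$\mathbb E[\mathrm{ALG}]\le\mathbb E\langle p^M,y^M\rangle\le\sum_t\mathbb Ep^M(t)=\sum_tp^0(t).\qquad∎$$

**Lemma 2.** *In Procedure 1, the prices form a martingale with initial sum at most $99r^4v$, and every offer has price drop exactly $v$. If $\kappa\ge2r^3$, there is a sequentially feasible integral allocation with expected welfare at least $r^5v/2$.*

*Proof of Lemma 2.* Prices change only through fair signs, and their sum is $3r^2v\Sigma\le99r^4v$. Every offer goes from a level $\ell$ to level $\ell-1$.

Accept all offers into sinks, and at each relay accept the offers into the ladder that is about to rise. The net power of a used relay slot moves from $0$ to $-1$ and back to $0$ within the round. Each source or sink slot is used at most once. Thus the power ratings hold throughout. The accepted offers form $r^3$ chains that move forward in time, and each chain reserves at most two units in any slot. Thus the capacity constraint holds.

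Before round $k$, a relay has $\mathbb Eo^2\le k-1$. It is therefore skipped with probability at most $(k-1)/r^2$, and it takes part in at least $r^2/2$ rounds in expectation. There are $r^2$ relays, and each participation earns $rv$. ∎

**Lemma 3.** *Let $q\in\mathbb R^{12r}$ list the prices of two disjoint stages of value $v$, with arbitrary offsets. One can randomly place a fresh stage of value $4v$ on $6r$ of these slots, giving the others price zero, so that the expected new price vector is $2q$.*

*Proof of Lemma 3.* We use the following classical fact [14, Ch. 2]. Suppose two vectors have equal sums, and for every $k$ the $k$ largest entries of the first sum to at most the $k$ largest entries of the second. Then the first vector is a convex combination of permutations of the second.

Let $q^*$ list the prices of a fresh stage of value $4v$, followed by $6r$ zeros. Both $2q$ and $q^*$ sum to $4v\Sigma$. The entries of $2q$ lie in $[0,16rv]$, and the nonzero entries of $q^*$ are at least $16rv$. This gives the required inequality for $k\le6r$. For larger $k$, the partial sum of $q^*$ is already its total. Draw a permutation of $q^*$, together with its labels, according to the resulting convex combination. ∎

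*Proof of Theorem 1.* We use the first $18r^32^{J-1}$ slots, and all requests are submitted before slot 1. There are up to $J$ phases, $j=0,\dots,J-1$, with values $v_j=18r^34^j$.

In phase $j$, divide the slots into consecutive windows of length $6r2^j$. At the start of the phase, each window contains one fresh stage of value $v_j$, and its other slots have price zero. In phase 0, each stage fills its window. Group consecutive stages into $2^{J-1-j}$ cells, and run Procedure 1 on each cell. A cell spans at most $18r^32^j\le v_j\le\theta$ slots, so (1) holds.

After a phase $j<J-1$, toss an independent fair coin. On tails, end the sequence and set all prices to zero. On heads, merge consecutive windows in pairs, apply Lemma 3 to each pair, and begin the next phase. The expected prices are unchanged by this transition. Lemmas 1 and 2 give
$$\mathbb E[\mathrm{ALG}]\le2^{J-1}\cdot99r^4v_0.$$

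The clairvoyant rejects everything before the last phase. In that phase it uses Lemma 2 in every cell, which is feasible because the cells occupy disjoint time intervals. Phase $j$ is last with probability at least $2^{-j-1}$, independently of the signs. Hence
$$\mathbb E[\mathrm{OPT}]\ge\sum_{j=0}^{J-1}2^{-j-1}\,2^{J-1-j}\,\frac{r^54^jv_0}{2}=\frac{J\,2^{J-1}r^5v_0}{4}.$$
Any competitive ratio is therefore at least $rJ/396$. ∎

### B. Upper Bound

Theorem 2 rests on one definition and six further lemmas.

**Lemma 4.** *Suppose that for every finitely supported distribution of request sequences, some fractional online policy that knows the distribution has expected welfare at least $\mathbb E[\mathrm{OPT}]/\alpha$. Then a deterministic fractional $\alpha$-competitive algorithm exists.*

*Proof of Lemma 4.* A deterministic fractional rule assigns to each finite sequence a point of the simplex of decisions for its last request. These rules form a product of compact sets, which is compact. For a given sequence, feasibility and $\alpha\,\mathrm{ALG}\ge\mathrm{OPT}$ are closed conditions. It thus suffices to satisfy them on any finite family of sequences.

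The rules feasible on such a family, restricted to its prefixes, form a polytope on which each sequence's welfare is linear. For every distribution on the family, the hypothesis gives a point with $\mathbb E[\alpha\,\mathrm{ALG}-\mathrm{OPT}]\ge0$, where we reject at histories of probability zero. The minimax theorem gives one point that works for every member of the family. ∎

Now fix a finitely supported distribution, and pad its sequences with empty menus to a common length $N$. Let $\mathbb E_n$ denote expectation given the first $n$ requests. A process is *adapted* if its $n$th term depends only on those requests. Let $W$ be the largest expected welfare of a fractional online policy.

**Definition 1.** *For a real adapted process $X^1,\dots,X^N$, put $X^{N+1}=0$ and*
$$V(X)=\mathbb E\sum_{n=1}^N|X^n-\mathbb E_nX^{n+1}|.$$

This is the conditional variation from quasimartingale theory [11]. It is a seminorm, and summation by parts gives
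$$V(X)=\max_\eta\ \mathbb E\sum_{n=1}^NX^n(\eta^n-\eta^{n-1}), \tag{4}$$
where $\eta$ ranges over adapted processes in $[-1,1]$ with $\eta^0=0$.

**Lemma 5.** *There are adapted prices $p^n\in\mathbb R^T$ and a martingale $\mu^n\in\mathbb R_{\ge0}^T$ such that*
$$W=\mathbb E\sum_nu_n+\sum_tV(p(t))+\kappa\sum_t\mathbb E\mu^N(t), \tag{5}$$
*where*
$$u_n=\max\Big\{0,\ \max_{s\in\mathcal S_n}w\Big(v-p^n(a)+p^n(b)-\sum_{t=a}^b\mu^n(t)\Big)\Big\}.$$

*Proof of Lemma 5.* The number $W$ is the value of a finite, feasible and bounded linear program in the adapted variables $x_{ns}$ and $y_c^n$. Keep the simplex constraints on $x$ and the constraints $|y_c^n(t)|\le1$. Dualize the equations
$$y_c^n-y_c^{n-1}=\sum_sx_{ns}w(\mathbf e_a-\mathbf e_b)$$
with multipliers $p^n$. Reserved capacity only increases, so only the final capacity constraints are needed. Dualize these with $\mu^N\ge0$. Normalize each multiplier by the probability of its history, and put $\mu^n=\mathbb E_n\mu^N$.

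The Lagrangian separates. Maximizing over $x$ gives the first term of (5), and maximizing over $y_c$ gives the second by (4). The third term is constant. Strong duality completes the proof. ∎

The three terms of (5) are nonnegative, so each is at most $W$.

**Lemma 6.** *For $G>0$, we have $\Pr[\max_n|X^n|\ge G]\le V(X)/G$ and $V((X-G)^+)\le2V(X)$.*

*Proof of Lemma 6.* For the first bound, use (4) with $\eta$ equal to zero until $|X^n|$ first reaches $G$, and equal to the sign of that value from then on.

For the second, put $Y=(X-G)^+$ and $\zeta_n=Y^n-\mathbb E_nY^{n+1}$. Jensen's inequality gives $\zeta_n\le|X^n-\mathbb E_nX^{n+1}|$. Also $\mathbb E\sum_n\zeta_n=\mathbb EY^1\ge0$. Hence $\mathbb E\sum_n\zeta_n^-\le\mathbb E\sum_n\zeta_n^+\le V(X)$. ∎

The next two lemmas are deterministic. They use the decreasing function
$$c(x)=\begin{cases}1/x,&0<x\le1,\\ e^{1-x},&x\ge1,\end{cases}$$
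which satisfies
$$-\frac{c'(x)}{c(x)}=\frac1{\min\{x,1\}},\qquad\int_0^\infty xc(x)\,dx=3,\qquad\int_0^\infty x^2c(x)\,dx=\frac{11}2. \tag{6}$$

**Lemma 7.** *On a finite metric space with distances $\rho_{ij}$, define*
$$(HF)_i=F_i+\sum_{j\ne i}c(\rho_{ij})(F_i-F_j).$$
*If $\|HF\|_\infty\le1/4$, then $\|F\|_\infty\le1/4$ and $|F_i-F_j|\le\rho_{ij}/2$ for all $i,j$.*

*Proof of Lemma 7.* Evaluating $HF$ at a maximum and a minimum of $F$ gives the first claim.

Let $\lambda$ be the largest slope of $F$, attained as $F_j-F_i=\lambda\rho_{ij}$, and suppose $\lambda>1/2$. Then $Q=F/\lambda$ is 1-Lipschitz, and its values differ by less than 1. In particular, $\rho_{ij}=Q_j-Q_i<1$. We claim that every other point $k$ satisfies
$$c(\rho_{jk})(Q_j-Q_k)\ge c(\rho_{ik})(Q_i-Q_k). \tag{7}$$

If $Q_i\le Q_k\le Q_j$, the signs give (7). Suppose $d=Q_i-Q_k>0$. For $0\le\tau\le\rho_{ij}$, we have $d+\tau\le\min\{\rho_{ik}+\tau,1\}$. By (6), the function $(d+\tau)c(\rho_{ik}+\tau)$ is nondecreasing on this interval. Therefore
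$$d\,c(\rho_{ik})\le(d+\rho_{ij})\,c(\rho_{ik}+\rho_{ij})\le(Q_j-Q_k)\,c(\rho_{jk}),$$
where the last step uses the triangle inequality. The case $Q_k>Q_j$ follows by negating $Q$ and exchanging $i$ and $j$.

Summing (7) over $k$ gives
$$\tfrac12\ge(HF)_j-(HF)_i\ge2c(\rho_{ij})\lambda\rho_{ij}=2\lambda>1,$$
a contradiction. ∎

For slots $i<j$ in a set $A$, let $\ell_{ij}=\ell_{ji}=|A\cap[i,j)|$ be their *rank distance* in $A$.

**Lemma 8.** *Let $r\ge1$ and $z^1,\dots,z^N\in[0,r]^T$. Let $A_n$ be the set of slots $t$ with $z^k(t)>0$ for some $k\le n$. There are vectors $f^n,h^n$, supported on $A_n$ and depending only on $z^1,\dots,z^n$, with $f^0=h^0=0$, such that:*

*(a) $\|z^n-f^n\|_\infty\le1/4$ and $\|h^n\|_\infty\le8r$.*

*(b) For distinct $i,j\in A_n$, with rank distance taken in $A_n$,*
$$z^n(i)-z^n(j)\le f^n(i)-f^n(j)+\tfrac12|f^n(i)-f^n(j)|+\frac{\ell_{ij}}{2r}.$$

*(c) The total variation of $f$ satisfies*
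$$\sum_n\|f^n-f^{n-1}\|_1\le4\sum_n\langle z^n,h^n-h^{n-1}\rangle+80r^2|A_N|.$$

*Proof of Lemma 8.* For integers $\ell\ge1$, define
$$g_\ell(x)=\int_0^xc(|\tau|+\ell/r)\,d\tau,\qquad\phi_\ell(x)=\int_0^x\tau\,c(|\tau|+\ell/r)\,d\tau,\qquad\Gamma_\ell=\int_{\ell/r}^\infty c(x)\,dx.$$
Because $c$ is positive and decreasing,
$$|g_\ell|\le\Gamma_\ell,\qquad|g_\ell-g_{\ell+1}|\le\Gamma_\ell-\Gamma_{\ell+1},\qquad0\le\phi_{\ell+1}\le\phi_\ell\le\int_{\ell/r}^\infty xc(x)\,dx.$$
At most $rx$ positive integers $\ell$ satisfy $\ell/r\le x$. Hence (6) gives
$$\sum_\ell\Gamma_\ell\le3r,\qquad\sum_\ell\sup\phi_\ell\le\frac{11r}2. \tag{8}$$

For $f$ supported on $A$, define a vector $h_A(f)$ supported on $A$, and a number $\Phi_A(f)\ge0$, by
$$h_A(f)(i)=f(i)+\sum_{j\in A\setminus\{i\}}g_{\ell_{ij}}\big(f(i)-f(j)\big),$$
$$\Phi_A(f)=\tfrac12\|f\|_2^2+\sum_{i<j\text{ in }A}\phi_{\ell_{ij}}\big(f(i)-f(j)\big).$$
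The Jacobian of $h_A$ is the symmetric matrix $H$ of Lemma 7 for the metric $\rho_{ij}=|f(i)-f(j)|+\ell_{ij}/r$. Moreover, $\nabla\Phi_A=Hf$.

Choose $f^n$, with a fixed tie-breaking rule, to maximize
$$\langle z^n,h_{A_n}(f)\rangle-\Phi_{A_n}(f)-\tfrac14\|f-f^{n-1}\|_1 \tag{9}$$
over vectors $f$ supported on $A_n$. Put $h^n=h_{A_n}(f^n)$. A maximizer exists because the first term grows at most linearly and $\Phi_{A_n}$ grows quadratically.

The first two terms of (9) have gradient $H(z^n-f)$. At the maximizer, every coordinate of this gradient is at most $1/4$ in absolute value. Lemma 7 gives (b) and the first part of (a). Each slot has at most two others at a given rank distance, so (8) gives $\|h^n\|_\infty\le r+1/4+6r\le8r$.

For (c), fix $f$ and $z\in[0,r]^T$, and insert into $A$ one slot at which $f$ vanishes. Note that
$$\langle z,h_A(f)\rangle=\langle z,f\rangle+\sum_{i<j\text{ in }A}\big(z(i)-z(j)\big)\,g_{\ell_{ij}}\big(f(i)-f(j)\big).$$
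The new pairs change this quantity by at most $r\cdot6r$. An old pair changes only if it straddles the new slot, in which case its distance increases by one. At most $\ell$ such pairs had distance $\ell$. Together they contribute a change of at most
$$r\sum_\ell\ell\,(\Gamma_\ell-\Gamma_{\ell+1})\le3r^2.$$
In $\Phi_A(f)$, the old terms do not increase and the new terms sum to at most $11r$. One insertion thus lowers $\langle z,h_A(f)\rangle-\Phi_A(f)$ by at most $20r^2$.

Compare (9) at $f^n$ and at $f^{n-1}$, and apply this estimate to each slot of $A_n\setminus A_{n-1}$, with $A_0=\varnothing$. We obtain
$$\tfrac14\|f^n-f^{n-1}\|_1\le\langle z^n,h^n-h^{n-1}\rangle-\Phi_{A_n}(f^n)+\Phi_{A_{n-1}}(f^{n-1})+20r^2|A_n\setminus A_{n-1}|.$$
Summing over $n$ proves (c). ∎

We return to the prices of Lemma 5 and set $r=\lceil K^{1/3}\rceil+1$. For each sequence, fix an allocation attaining $\mathrm{OPT}$. Let $\sum^*$ denote the sum over its accepted schedules, each weighted by its size $w$. Thus $\mathrm{OPT}=\sum^*v$.

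For a schedule accepted at step $n$ and an interval $I$, define the price *drop* and *rise* within $I$ as the lengths
$$D_I=\big|I\cap[p^n(b),p^n(a)]\big|,\qquad R_I=\big|I\cap[p^n(a),p^n(b)]\big|.$$
An interval with reversed endpoints is empty.

**Lemma 9.** *For every $G>0$ and either choice of sign,*
$$\mathbb E\sum\nolimits^*\big(D_{\pm[2G,4G]}-3R_{\pm[G,4G]}\big)\le1200\,rW.$$

*Proof of Lemma 9.* Take the positive sign, and abbreviate the two lengths to $D$ and $R$. Apply Lemma 8 to
$$z^n(t)=\frac r{3G}\Big[(p^n(t)-G)^+-(p^n(t)-4G)^+\Big]\in[0,r].$$
By Lemma 6 and (5), $\mathbb E|A_N|\le W/G$ and $\sum_tV(z(t))\le4rW/(3G)$. Each process $h^n(t)/(8r)$ is admissible in (4). Lemma 8(c) therefore yields
$$\mathbb E\sum_n\|f^n-f^{n-1}\|_1\le\Big(\frac{128}3+80\Big)\frac{r^2W}G\le\frac{123\,r^2W}G. \tag{10}$$

Put $\psi^n=(f^n-1/4)^+$, so that $(z^n-1/2)^+\le\psi^n\le z^n$. Consider a schedule accepted at step $n$, drop the superscript $n$, and let $\beta=|A_N\cap[a,b)|/r$. We claim that
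$$\frac r{3G}(D-3R)\le\frac32\big(\psi(a)-\psi(b)+\beta\big). \tag{11}$$
Write $\delta=z(a)-z(b)$. The price $2G$ corresponds to $z=r/3\ge1/2$, so
$$\frac r{3G}D\le\min\{\delta^+,\psi(a)\},\qquad\frac r{3G}R=\delta^-.$$
There are three cases.

1. If $\psi(b)=0$, the left side of (11) is at most $\psi(a)$, which suffices.
2. If $a\notin A_n$, the left side equals $-3z(b)\le-3\psi(b)$, which suffices.
3. Otherwise $a,b\in A_n$ and $\psi(b)>0$, so $\gamma=f(a)-f(b)$ is at most $\psi(a)-\psi(b)$. Lemma 8(b) gives $\delta\le\gamma+|\gamma|/2+\beta/2$. If $\gamma\ge0$, the left side is at most $\delta^+\le\frac32(\gamma+\beta)$. If $\gamma<0$, it is at most $\delta^+-3\delta^-\le3\delta\le\frac32(\gamma+\beta)$.

Now sum (11). The net power $y_c^n$ of the optimal allocation obeys (2), so summation by parts gives
$$\Big|\sum\nolimits^*\big(\psi(a)-\psi(b)\big)\Big|=\Big|\sum_n\langle\psi^n,y_c^n-y_c^{n-1}\rangle\Big|\le2\sum_n\|f^n-f^{n-1}\|_1.$$
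By (3), $\sum^*\beta\le K|A_N|/r\le r^2|A_N|$. Combining these bounds with (10),
$$\mathbb E\sum\nolimits^*(D-3R)\le\frac{3G}r\cdot\frac32\cdot\frac{247\,r^2W}G\le1200\,rW.$$

For the negative sign, apply the argument to $-p$ and exchange $a$ and $b$ in (11), keeping the same $\beta$. ∎

*Proof of Theorem 2.* Let $B$ be the power of two with $K\theta\le B<2K\theta$. Put
$$\nu(t)=\Big(\min\big\{\max_n\mu^n(t),\,3B\big\}-\tfrac14\Big)^+.$$
Doob's maximal inequality states that $\Pr[\max_n\mu^n(t)\ge\lambda]\le\mathbb E\mu^N(t)/\lambda$. Integrating from $1/4$ to $3B$ gives $\mathbb E\nu(t)\le\ln(12B)\,\mathbb E\mu^N(t)$.

For a schedule accepted at step $n$, let $\pi=u_n/w+\sum_{t=a}^b\nu(t)\ge0$. The capacity constraint and (5) give
$$\mathbb E\sum\nolimits^*\pi\le\big(1+\ln(12B)\big)W. \tag{12}$$
Moreover,
$$\pi\ge\tfrac34v+\min\{p^n(b)-p^n(a),\,2B\}. \tag{13}$$
Indeed, if $\mu^n(t)\le3B$ throughout $[a,b]$, then (1) gives $\sum_{t=a}^b\mu^n(t)\le\sum_{t=a}^b\nu(t)+v/4$, and the definition of $u_n$ gives (13). Otherwise $\pi\ge3B-1/4\ge\frac34v+2B$. In particular, $R_{[-B,B]}\le\pi$.

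Consider the bands of Lemma 9 with $G=1/8,1/4,\dots,B/4$ and both signs. There are $2\log_2(4B)$ of them. The intervals $\pm[G,4G]$ lie in $[-B,B]$ and cover almost every point at most twice. Hence every accepted schedule has $\sum_{\rm bands}R\le2\pi$, and Lemma 9 yields
$$\mathbb E\sum\nolimits^*\sum_{\rm bands}D\le6\,\mathbb E\sum\nolimits^*\pi+2400\,rW\log_2(4B). \tag{14}$$

Call a slot *extreme* if $\max_n|p^n(t)|\ge B$. By Lemma 6, the expected number of extreme slots is at most $W/B$. By (3), the accepted schedules with an extreme endpoint have expected value at most $2K\theta W/B\le2W$.

For every other accepted schedule, both prices lie in $[-B,B]$. The intervals $\pm[2G,4G]$ cover this range except for $(-1/4,1/4)$. Thus (13) gives $\frac34v\le\pi+\frac12+\sum_{\rm bands}D$. Since $v\ge2$, it follows that $v\le2\pi+2\sum_{\rm bands}D$. By (12) and (14),
$$\mathbb E[\mathrm{OPT}]\le\Big(2+14\big(1+\ln(12B)\big)+4800\,r\log_2(4B)\Big)W=O\big(K^{1/3}\ln(K\theta)\big)\,W.$$
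Lemma 4 now gives the fractional algorithm.

It remains to round when all sizes are at most $\varepsilon=1/(64KT)$. Simulate the fractional algorithm. Independently for each request $n$, propose at most one schedule, choosing $s$ with probability $x_{ns}/2$. For each slot, track the proposed load minus half the fractional load, both for net power and for capacity. Grant a proposal exactly when all $2T$ errors have stayed within $[-1/4,1/4]$ after every earlier request.

If a proposal is granted, so were all earlier ones. After a grant, each net power is therefore at most $1/2+1/4+\varepsilon\le1$ in absolute value. Each reserved capacity is at most $\kappa/2+1/4+\varepsilon\le\kappa$. Thus (2) always holds.

On a fixed sequence, each error is a sum of independent centered variables, with total variance at most $\varepsilon K$ by (3). By Kolmogorov's maximal inequality and a union bound, the probability that some error ever leaves $[-1/4,1/4]$ is at most $2T\cdot16\varepsilon K=1/2$. Each proposal is independent of the earlier errors, so schedule $s$ of request $n$ is granted with probability at least $x_{ns}/4$. The expected welfare is at least a quarter of the fractional welfare. ∎
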